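# What can be learned about a hybrid principal component without an eigengap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis of hybrid functional and vector data (HFV-PCA) depends on a weight that balances the two parts, and its theory for individual components requires distinct eigenvalues. We ask what remains estimable when eigenvalues may be arbitrarily close and a small fraction of the weights in a fixed range may be sacrificed. We assume fully observed curves, a bounded fourth moment, a fixed vector dimension $p$, and a component of fixed order whose variance is bounded below. For $p\ge2$, a continuous feature of the component is uniformly estimable if and only if it is a function of the *vector share*, the squared norm of its vector part. The minimax accuracy for the share has order $\log n/(\sqrt n\log\log n)$. It improves to $\sqrt{(\log n)/n}$ under exponential eigenvalue decay, and to $1/\sqrt n$ when $p=1$. We also construct a confidence band that is valid at all weights in the range and attains these widths outside a small fraction of them. The results rest on a deterministic perturbation theorem in which the distance from the weight to a small finite set replaces the eigengap.

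**KEYWORDS:** confidence band, eigengap, functional data analysis, minimax rate, multiple data modalities, principal component analysis

## 1 | INTRODUCTION

Many studies record curves and scalar variables on the same subjects. Building on Ramsay and Silverman [2] and Happ and Greven [3], Jang [1] developed HFV-PCA to reduce both kinds of data at once, and a regularized version has since appeared [4]. The two parts have unrelated units, so the method requires a weight $\omega$, on which every principal component (PC) depends.

The consistency results for PCs in [1] require simple hybrid and marginal eigenvalues. Separation conditions also underlie the Davis–Kahan theorem [5], its relative refinements [6], efficient estimation of linear functionals of PCs [7], and the minimax theory of functional PCA [8]. Li et al [9] and Agterberg [10] allow small eigengaps but still bound them below. Eigenvalues and reconstruction errors can be controlled without a gap [11], but they do not describe the composition of a component.

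In this article, we ask whether anything about an individual hybrid PC survives the removal of the gap condition. A natural candidate is the fraction of the component that comes from the vector data. We call it the vector share; in multiple factor analysis it is the contribution of a group of variables [12]. At a prescribed weight it cannot be estimated uniformly. The weight is a convention, however, and a failure at a few weights may be tolerable if the data reveal which weights those are.

Existing tools give partial answers. By the Hellmann–Feynman formula, the share is the derivative of the log eigenvalue with respect to $\log\omega$. Sums of leading eigenvalues are convex in $\omega$, so the classical argument for differentiating approximations to a convex function [13] gives an average error of order $n^{-1/4}$. Parusiński and Rainer [14, Theorem 5.10] proved almost everywhere convergence of eigenvalue derivatives for Lipschitz families of Hermitian matrices; that statement concerns a fixed dimension and gives no rate. Nor does varying the weight necessarily open a gap, since a tie can persist at every weight.

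We show that the share is nevertheless estimable at a nearly parametric rate for most weights. Under the conditions stated in the abstract, we determine the exact order of the minimax risk, for both estimates and confidence bands. We also show that, for $p\ge2$, no other continuous feature of a PC is estimable in this sense.

The proof combines three classical tools: the tensor-product orthogonality of multiparameter eigenvalue problems [15], the weighted Hilbert inequality [16], and Krylov approximation. The idea of discarding exceptional values of a coupling parameter is familiar from spectral averaging [17] and from Hassell's use of eigenvalue derivatives [18].

Section 2 presents the perturbation theorem, the procedures and their optimality. Section 3 gives two examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 | METHODS

### 2.1 | Review of HFV-PCA

Let $Z=(Y,X)$ be a square-integrable random element of $\mathcal H=\mathcal F\times\mathbb R^p$, where $\mathcal F$ is an infinite-dimensional separable real Hilbert space of functions. Its covariance operator $\mathcal K$ has blocks $C_y$, $C_{yx}$ and $C_x$. Let $\tau_1\ge\tau_2\ge\cdots$ and $\phi_1,\phi_2,\ldots$ be the eigenvalues and eigenfunctions of $C_y$.

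Write $P$ and $Q$ for the projections onto the functional and vector parts. HFV-PCA with weight $\omega$ is the PCA of $(Y,\omega^{1/2}X)$, whose covariance is
$$\mathcal K_\omega=D_\omega\mathcal KD_\omega,\qquad D_\omega=P+\omega^{1/2}Q.$$
We absorb a reference weight into $X$ and let $\omega$ range over $[1,2]$. Any compact range of positive weights is covered by finitely many rescaled copies of this interval. For a set $E$ of weights, $|E|$ is its (outer) Lebesgue measure.

Let $\lambda_m(\omega)$ be the $m$th largest eigenvalue of $\mathcal K_\omega$, with unit eigenvector $\xi_m(\omega)$, chosen arbitrarily at ties. The nonzero eigenvalues are those of $\mathcal K^{1/2}D_\omega^2\mathcal K^{1/2}$. Hence $\lambda_m$ is nondecreasing and $\lambda_m(2)\le2\lambda_m(1)$.

The *vector share* of a unit vector $\xi=(\psi,\theta)$ is $a(\xi)=\|\theta\|^2$, and we put
$$a_m(\omega)=a\{\xi_m(\omega)\}.$$
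The $m$th component thus carries functional variance $\lambda_m(1-a_m)$ and weighted vector variance $\lambda_ma_m$.

### 2.2 | Theoretical foundation

Fix $m$. For $\epsilon\ge0$, collect the shares of all approximate eigenvectors:
$$A_\epsilon(\omega)=\big\{a(\xi):\ \|\xi\|=1,\ \|\mathcal K_\omega\xi-\lambda_m(\omega)\xi\|\le\epsilon\big\}.\tag{1}$$
Let $\bar a_\epsilon(\omega)$ be the supremum of this set and $W_\epsilon(\omega)$ its diameter. When $\lambda_*=\lambda_m(1)>0$ and $0<t<1$, define
$$d(t)=\min\big\{r+pq:\ r\ge0,\ q\ge1,\ \tau_{r+1}\le\lambda_*/2,\ (\tau_{r+1}/\lambda_*)^q\le t/4\big\},$$
where $r$ and $q$ are integers. Taking $r=\lfloor2\operatorname{tr}(C_y)/\lambda_*\rfloor$ gives
$$d(t)\le2\operatorname{tr}(C_y)/\lambda_*+p\lceil\log_2(4/t)\rceil.\tag{2}$$

**Theorem 1.** *Suppose $\lambda_*>0$, and let $C_0=2000$. For every $\epsilon>0$ and $0<t<1$, there is a nonempty set $S\subset[1,2]$ of at most $2p\,d(t)$ points such that*
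$$W_\epsilon(\omega)\le\max\left\{t\,\bar a_\epsilon(\omega),\ \frac{C_0\,\epsilon}{\lambda_*\operatorname{dist}(\omega,S)}\right\}\qquad\text{for all }\omega\in[1,2].$$

The second term has the form of a Davis–Kahan bound, with $\lambda_*\operatorname{dist}(\omega,S)$ in place of the eigengap. Since $\bar a_\epsilon\le1$, the theorem implies
$$|\{\omega:W_\epsilon(\omega)>t\}|\le\frac{4C_0\,p\,d(t)\,\epsilon}{\lambda_*t}.\tag{3}$$
Letting $\epsilon\to0$ in the theorem shows that $\{W_0>t\}$ has at most $2p\,d(t)$ points. So, apart from countably many weights, $a_m(\omega)$ does not depend on how ties are broken.

For a single scalar variable, the factor $d(t)$ can be replaced by a quantity free of $t$.

**Theorem 2.** *If $p=1$ and $\lambda_*>0$, then for all $\epsilon>0$ and $0<t<1$,*
$$|\{\omega:W_\epsilon(\omega)>t\}|\le C\left\{1+\frac{\operatorname{tr}(C_y)}{\lambda_*}\right\}\frac{\epsilon}{\lambda_*t},$$
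*where $C$ is an absolute constant.*

### 2.3 | Estimation

Let $\hat{\mathcal K}$ be any positive compact operator, put $\delta=\|\hat{\mathcal K}-\mathcal K\|_{op}$, and mark quantities computed from $\hat{\mathcal K}$ with a hat. Weyl's inequality gives $\|(\hat{\mathcal K}_\omega-\hat\lambda_m)-(\mathcal K_\omega-\lambda_m)\|_{op}\le4\delta$. Therefore, at every weight,
$$A_\epsilon\subset\hat A_{\epsilon+4\delta},\qquad\hat A_\epsilon\subset A_{\epsilon+4\delta},\qquad|\hat a_m-a_m|\le W_{4\delta}.\tag{4}$$
Theorems 1 and 2 thus turn any operator-norm bound into a bound for the share, whatever the sampling design.

For $n\ge2$ independent, fully observed copies of $Z$, we use the scheme of [1] and add one step.

1. Compute the sample functional and vector PCs, with eigenvalues $\hat\tau_h$ and $\hat\kappa_j$, where $\hat\kappa_{p+1}=0$. Choose any truncation lags $L,J$ with $\hat\tau_{L+1}+\hat\kappa_{J+1}\le1/n$.
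2. Let $\check{\mathcal K}$ be the sample covariance, and let $\hat\Pi$ project onto the span of the retained PCs. Set $\hat{\mathcal K}=\hat\Pi\check{\mathcal K}\hat\Pi$. The eigenanalysis of $\hat{\mathcal K}_\omega$ is that of the concatenated score covariance in [1], and it yields $\hat a_m(\omega)$.
3. Given a radius $\delta_n$, let $\hat I(\omega)$ be the smallest closed interval containing $\hat A_{4\delta_n}(\omega)$.

Step 3 is an optimization in $L+p+1$ variables, because the part of $\psi$ orthogonal to the retained functional PCs enters only through its norm.

### 2.4 | Optimality results

Fix $m$, $p$, a constant $B\ge27m^2$, and a positive nonincreasing sequence $b_h$ with $\sup_hhb_h<\infty$. Let $\mathcal G$ be the class of laws that satisfy the following conditions.

C1. $\mathrm E\|Z-\mathrm EZ\|^4\le B$ and $\lambda_m(1)\ge1$.

C2. $\tau_{m+1+h}\le b_h$ for all $h\ge1$.

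Neither condition separates any eigenvalues. With $b_h=B^{1/2}/h$, C2 follows from C1. For $0<t<1$, put
$$N(t)=\begin{cases}1,&p=1,\\ \min\{h\ge1:(b_h)^h\le t\},&p\ge2,\end{cases}\qquad\rho_n(t)=\min\left\{1,\frac{N(t)}{t\sqrt n}\right\}.$$
We measure risk by the expected fraction of weights at which accuracy $t$ is missed. All procedures are jointly measurable in the data and the weight.

**Theorem 3.** *Let $0<\alpha<1$, and use Steps 1–3 with $\delta_n=5\{B/(\alpha n)\}^{1/2}$. For every law in $\mathcal G$,*
$$\Pr\{a_m(\omega)\in\hat I(\omega)\text{ for all }\omega\in[1,2]\}\ge1-\alpha.$$
*Moreover, for all $n\ge2$ and $0<t<1$,*
$$\mathrm E\big|\{\omega:|\hat a_m(\omega)-a_m(\omega)|>t\}\big|\le C\rho_n(t),\qquad\mathrm E\big|\{\omega:\operatorname{length}\hat I(\omega)>t\}\big|\le C\rho_n(t),$$
*where $C$ depends only on $m,p,B$ and $\alpha$.*

Coverage is simultaneous, so it also holds at a weight in $[1,2]$ selected from the data. Unlike the bounds in [1, Theorem 6], these do not deteriorate as $L$ grows.

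**Theorem 4.** *There are $c,t_0>0$, depending only on the sequence $b$, such that the following hold for all $n\ge2$ and $0<t\le t_0$. Every estimator $\tilde a$ satisfies*
$$\sup_{\mathcal G}\mathrm E\big|\{\omega:|\tilde a(\omega)-a_m(\omega)|>t\}\big|\ge c\rho_n(t).$$
*Every family of intervals $\tilde I(\omega)$ with pointwise coverage at least $3/4$ throughout $\mathcal G$ satisfies*
$$\sup_{\mathcal G}\mathrm E\big|\{\omega:\operatorname{length}\tilde I(\omega)>t\}\big|\ge c\rho_n(t).$$

To read these results as rates, put $t_n=N(n^{-1/2})/\sqrt n$. For $K\ge1$, monotonicity of $N$ gives $\rho_n(Kt_n)\le1/K$. Conversely, $N(t^2)\le2N(t)$, and $t_n\le n^{-1/4}$ eventually, so $\rho_n(t_n/2)=1$ for large $n$. Hence $t_n$ is the order of the best accuracy attainable outside a small fixed expected fraction of weights.

**TABLE 1** Minimax order of the estimation error and of the band width

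| Vector dimension | Envelope $b_h$ | Order of $t_n$ |
|---|---|---|
| $p=1$ | Any | $1/\sqrt n$ |
| $p\ge2$ | Exponential decay | $\sqrt{(\log n)/n}$ |
| $p\ge2$ | Polynomial decay, or C1 alone | $\log n/(\sqrt n\log\log n)$ |

Finally, consider other features of the PC. A *feature* is a continuous real function $f$ on the unit sphere of $\mathcal H$ with $f(-\xi)=f(\xi)$. To make the target unambiguous, let $\mathcal G^\circ$ consist of the laws in $\mathcal G$ for which $\lambda_m(\omega)$ is simple at almost every weight. Call $f$ *estimable* if some estimators $\tilde f_n$ satisfy
$$\sup_{\mathcal G^\circ}\mathrm E\big|\{\omega:|\tilde f_n(\omega)-f(\xi_m(\omega))|>t\}\big|\to0\qquad\text{for every }t>0.$$

**Theorem 5.** *If $p\ge2$, a feature $f$ is estimable if and only if $f(\xi)$ depends only on $a(\xi)$.*

## 3 | EXAMPLES

### 3.1 | An exceptional weight

Let $m=p=1$, $Y=(3/2)^{1/2}\zeta_1\phi_1$ and $X=\zeta_2$, with independent standard normal $\zeta_1,\zeta_2$. The share is 0 for $\omega<3/2$ and 1 for $\omega>3/2$. Changing the variance of $Y$ by $\pm1/n$ is asymptotically undetectable, yet it decides whether $a_1(3/2)$ is 0 or 1.

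The default weight in [1] equates the sample total variances of the two parts, and here it converges to $3/2$. At that weight the untruncated sample covariance is a $2\times2$ matrix with equal diagonal entries. The estimated share is therefore almost surely $1/2$, although the true share is almost surely 0 or 1. The band of Theorem 3 retains its coverage.

### 3.2 | A tie at every weight

Let $p\ge2$. Call unit vectors $\xi=(\psi,\theta)$ and $\xi'=(\psi',\theta')$ *twins* if they have the same share $a$, with $\psi\perp\psi'$ and $\theta\perp\theta'$. On their span, $D_\omega$ is $(1-a+a\omega)^{1/2}$ times an isometry.

If $\mathcal K$ is the projection onto this span, then $\lambda_1(\omega)=\lambda_2(\omega)$ for every $\omega$, so no gap-based bound applies to the first PC. Nevertheless, every leading eigenvector has share $a\omega/(1-a+a\omega)$, and Theorem 3 applies.

## 4 | CONCLUSION

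Under C1–C2, the division of a hybrid PC between the two modalities can be estimated at a nearly parametric rate for most weights, with no eigengap. When $p\ge2$, it is the only continuous information about the PC that is uniformly estimable in this sense. The proof of Theorem 1 uses only the Hilbert structure of $\mathcal F$, so it also covers the contribution of a group of variables in ordinary PCA.

The dependence on $n$, $t$ and the decay envelope is sharp for small $t$. We have not optimized the dependence on $m$ and $p$ or the numerical constants. The radius $\delta_n$ requires a moment bound and is conservative; by (4), any valid operator-norm radius preserves coverage. We make no optimality claim for sparsely observed curves.

## APPENDIX

### A.1 | Proof of Theorem 1

We use the following inequality of Montgomery and Vaughan [16]. For distinct reals $x_1,\ldots,x_k$, spacings $s_j=\min_{l\ne j}|x_j-x_l|$ and complex numbers $z_j$,
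$$\Big|\sum_{j\ne l}\frac{z_j\bar z_l}{x_j-x_l}\Big|\le\frac{3\pi}2\sum_j\frac{|z_j|^2}{s_j}.$$
Equivalently, the skew-symmetric matrix with off-diagonal entries $(s_js_l)^{1/2}/(x_j-x_l)$ has norm at most $3\pi/2$. Tensoring with an identity gives, for vectors in any Hilbert space,
$$\Big|\sum_{j\ne l}\frac{\langle g_j,w_l\rangle}{x_j-x_l}\Big|\le\frac{3\pi}2\Big(\sum_j\frac{\|g_j\|^2}{s_j}\Big)^{1/2}\Big(\sum_j\frac{\|w_j\|^2}{s_j}\Big)^{1/2}.\tag{5}$$

Rescale so that $\lambda_*=1$. If $C_0\epsilon\ge1$, take $S=\{1\}$. If $t<C_0\epsilon<1$, the assertion follows from the case $t=C_0\epsilon$, because $d$ is nonincreasing and $\operatorname{dist}(\omega,S)\le1$. So assume $C_0\epsilon\le t$. We drop the subscript $\epsilon$, and call a vector *admissible at $\omega$* if it meets the constraints in (1).

**Step 1: Admissible vectors lie near one small subspace.** Let $r,q$ attain $d=d(t)$. Let $\Pi$ project $\mathcal F$ onto the orthogonal complement of $\phi_1,\ldots,\phi_r$, and put $M=\Pi C_y$. Let $\mathcal V$ be spanned by $\phi_1,\ldots,\phi_r$ and the ranges of $M^i\Pi C_{yx}$ for $0\le i<q$. Then $\dim\mathcal V\le d$.

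If $(\psi,\theta)$ is admissible at $\omega$ and $\lambda=\lambda_m(\omega)$, then
$$\lambda\psi=C_y\psi+\omega^{1/2}C_{yx}\theta+e,\qquad\|e\|\le\epsilon.\tag{6}$$
Applying $\Pi$ and iterating gives
$$\Pi\psi=\lambda^{-q}M^q\Pi\psi+\sum_{i<q}\lambda^{-i-1}M^i\Pi(\omega^{1/2}C_{yx}\theta+e).$$
Since $\lambda\ge1$, $\|M\|\le1/2$ and $\|M\|^q\le t/4$, we obtain
$$\operatorname{dist}(\psi,\mathcal V)\le t/4+2\epsilon\le t/2.\tag{7}$$

**Step 2: Selection of $S$.** Let $U_1=\{\omega:W(\omega)>t\bar a(\omega)\}$. If it is empty, take $S=\{1\}$. Otherwise, as long as $U_j$ is nonempty, choose $\omega_j\in U_j$ with $W_j=W(\omega_j)>\frac12\sup_{U_j}W$, and set
$$U_{j+1}=\{\omega\in U_j:|\omega-\omega_j|>C_0\epsilon/W(\omega)\}.$$
If this process stops, the selected points form a set $S$ with the required inequality. It remains to show that any $k\ge2$ selected points satisfy $k\le2pd$.

For $l<j$ we have $|\omega_j-\omega_l|>C_0\epsilon/W_j$ and $W_j<2W_l$. Thus each $\omega_j$ is at distance at least $C_0\epsilon/(2W_j)$ from all the others.

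Define $x(\omega)=\lambda_m(\omega)(1-1/\omega)$. Monotonicity of $\lambda_m$ gives
$$x(\omega')-x(\omega)\ge(\omega'-\omega)/4\qquad(\omega'\ge\omega).\tag{8}$$
The points $x_j=x(\omega_j)$ therefore have spacings $s_j\ge C_0\epsilon/(8W_j)$.

**Step 3: Near orthogonality.** Direct multiplication shows that
$$\{\mathcal K+x(\omega)Q-\lambda_m(\omega)\}D_\omega=D_\omega^{-1}\{\mathcal K_\omega-\lambda_m(\omega)\}.\tag{9}$$
Choose vectors $(\psi_j,\theta_j)$ and $(\psi_j',\theta_j')$, admissible at $\omega_j$, with $\|\theta_j\|^2-\|\theta_j'\|^2\ge3W_j/4$. Let $v_j$ and $v_j'$ be their images under $D_{\omega_j}$. On the tensor product $\mathcal H\otimes\mathcal H$, put
$$w_j=v_j\otimes v_j',\qquad\mathcal A=\mathcal K\otimes I-I\otimes\mathcal K,\qquad\mathcal B=Q\otimes I-I\otimes Q=Q\otimes P-P\otimes Q.$$
Then $\|w_j\|\le2$. In $g_j=(\mathcal A+x_j\mathcal B)w_j$ the common eigenvalue cancels, so (9) gives $\|g_j\|\le2\sqrt2\,\epsilon$. Also,
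$$\langle\mathcal Bw_j,w_j\rangle=\omega_j(\|\theta_j\|^2-\|\theta_j'\|^2)\ge\tfrac34\omega_jW_j.$$
Since $\mathcal A$ and $\mathcal B$ are self-adjoint,
$$(x_j-x_l)\langle\mathcal Bw_j,w_l\rangle=\langle g_j,w_l\rangle-\langle w_j,g_l\rangle.$$
For real $c_1,\ldots,c_k$, inequality (5) now yields
$$\Big|\sum_{j\ne l}c_jc_l\langle\mathcal Bw_j,w_l\rangle\Big|\le12\sqrt2\,\pi\epsilon\sum_j\frac{c_j^2}{s_j}\le\frac{432}{C_0}\sum_jW_jc_j^2\le\frac14\sum_j\omega_jW_jc_j^2.$$
Using $\mathcal B\preceq Q\otimes P$ and $W_j>t\|\theta_j\|^2$, we conclude that
$$\Big\|\sum_jc_j\omega_j^{1/2}\theta_j\otimes\psi_j'\Big\|^2\ge\frac12\sum_j\omega_jW_jc_j^2\ge\frac t2\sum_jc_j^2\omega_j\|\theta_j\|^2.\tag{10}$$

**Step 4: Counting dimensions.** Each $\theta_j$ is nonzero. By (10), the map
$$\mathcal Uc=\sum_jc_j\frac{\theta_j}{\|\theta_j\|}\otimes\psi_j'$$
satisfies $\|\mathcal Uc\|^2\ge(t/2)\|c\|^2$. Let $\Pi'$ project onto the orthogonal complement of $\mathbb R^p\otimes\mathcal V$. Then $\Pi'\mathcal U=\mathcal U$ on a subspace of dimension at least $k-pd$. Together with (7), this gives
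$$(k-pd)\,t/2\le\|\Pi'\mathcal U\|_{HS}^2\le kt^2/4\le kt/4.$$
Hence $k\le2pd$. ∎

### A.2 | Proof of Theorem 2

Rescale so that $\lambda_*=1$, and put $R=\operatorname{tr}C_y$. Apply Theorem 1 with $1/2$ in place of $t$. By (2), outside a set of measure at most $C(1+R)\epsilon/t$, the inequality $W>t$ implies $W\le\bar a/2$. At such weights $0<\bar a\le2a_m$.

Let $g(\lambda)$ be the distance from $\lambda$ to the spectrum of $C_y$. For two admissible vectors, (6) gives
$$g(\lambda_m)\,\|\theta'\psi-\theta\psi'\|\le2\bar a^{1/2}\epsilon.$$
Moreover,
$$|\theta^2-\theta'^2|=\big|\|\theta\psi'\|^2-\|\theta'\psi\|^2\big|\le2\bar a^{1/2}\|\theta'\psi-\theta\psi'\|.$$
Thus $g(\lambda_m)W\le4\bar a\epsilon\le8a_m\epsilon$ at the weights under consideration. With $y=8\epsilon/t$, it suffices to bound the measure of
$$E=\{\omega:g(\lambda_m(\omega))<y\,a_m(\omega)\}.$$

The function $\lambda_m$ is injective on $E$. Indeed, equal values at two weights would give $(x-x')\langle Qv,v'\rangle=0$ by (9), where $v,v'$ are the rescaled eigenvectors. This is impossible, since $x\ne x'$ and both vector parts are nonzero scalars. We may therefore discard the countably many points of $E$ at which $g=0$.

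At the remaining points, solving (9) for the functional part gives $x(\omega)=\Phi(\lambda_m(\omega))$, where
$$\Phi(\lambda)=\lambda-C_x-\sum_h\frac{\beta_h^2}{\lambda-\tau_h},\qquad\beta_h=\langle C_{yx},\phi_h\rangle.$$
At $\lambda=\lambda_m(\omega)$ it also gives
$$\Phi'(\lambda)=1+\sum_h\frac{\beta_h^2}{(\lambda-\tau_h)^2}=1+\frac{1-a_m}{\omega a_m}\le\frac1{a_m}.$$
By interlacing, $\lambda_m(\omega)$ lies in $\Lambda=[1,2]\cap(\tau_m,\tau_{m-1})$, with $\tau_0=\infty$. Hence, by (8),
$$|E|\le4\int_{\Lambda\cap\{g\Phi'<y\}}\Phi'(\lambda)\,d\lambda.\tag{11}$$

Split $\Lambda$ according to which of $\tau_m,\tau_{m-1}$ is nearer, and use $g$ as the variable on each piece. At most $2R$ eigenvalues exceed $1/2$. Each of these that lies on the nearer side contributes to $\Phi'$ a term $\beta_h^2/(g+s)^2$ with $s\ge0$. Every other term varies by a factor of at most 9 on the piece, and so does their sum.

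Thus $\Phi'$ is a sum of at most $2R+1$ nonnegative functions. Each lies between $F/9$ and $F$ for some $F(g)=\min(c,c'/g^2)$, where one of $c,c'$ may be infinite. On the domain of (11) we have $gF<9y$, and
$$\int_{\{gF<9y\}}F\,dg\le18y,$$
because each of the two branches of $F$ contributes at most $9y$. Therefore $|E|\le144(2R+1)y$. ∎

### A.3 | Proof of Theorem 3

The sample covariance is a U-statistic whose kernel has Hilbert–Schmidt norm $\|Z_1-Z_2\|^2/2$. Its variance is at most $2/n$ times the second moment of the kernel, so $\mathrm E\|\check{\mathcal K}-\mathcal K\|_{HS}^2\le8B/n$.

The norm of a positive block operator is at most the sum of the norms of its diagonal blocks. Hence $\|(I-\hat\Pi)\check{\mathcal K}(I-\hat\Pi)\|_{op}\le1/n$, and
$$\|\check{\mathcal K}-\hat{\mathcal K}\|_{op}\le2\|\check{\mathcal K}(I-\hat\Pi)\|_{op}\le2(\|\check{\mathcal K}\|_{op}/n)^{1/2}.$$
Since $\mathrm E\|\check{\mathcal K}\|_{op}\le\operatorname{tr}\mathcal K\le B$, the error $\delta=\|\hat{\mathcal K}-\mathcal K\|_{op}$ satisfies $\mathrm E\delta^2\le25B/n$. Markov's inequality and (4) give the coverage.

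By (4), both the estimation error and the band width are at most $W_{4\delta+4\delta_n}(\omega)$. For $p\ge2$, take $r=\max\{m+N(t),\lceil2B^{1/2}\rceil\}$ and $q=N(t)+2$. Then $\tau_{r+1}\le\min(b_{N(t)},1/2)$, which shows that $d(t)\le CN(t)$. Apply (3), or Theorem 2 if $p=1$, and take expectations. ∎

### A.4 | Proof of Theorem 4

We use the two-point method [19]. We construct Gaussian laws $G_0,G_\epsilon\in\mathcal G$ with two properties:

- their $n$-fold products are within total variation distance $0.4$;
- their shares differ by more than $2t$ on a set of weights of measure at least $c\rho_n(t)$.

At each such weight, the two error probabilities of any estimator sum to at least $0.6$. An interval with coverage $3/4$ contains both shares with $G_0$-probability at least $0.1$. Integrating over the weights then proves both claims.

Below, all $\zeta$'s and $e$'s are independent standard normal variables, and all $f$'s are orthonormal functions. To each curve we add $\sqrt3\sum_{i<m}\zeta_i'f_i'$, which supplies $m-1$ leading eigenvalues equal to 3. The total variance will be at most $3m$, so that $\mathrm E\|Z\|^4\le27m^2\le B$.

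**The case $p=1$.** Let $t\le1/4$ and $\epsilon=\min(t,n^{-1/2})$. For $u\in\{0,\epsilon\}$, define $G_u$ by
$$\zeta_1\big((1-3t)^{1/2}f_1,\ (3t)^{1/2}\big)+(1+u)^{1/2}\zeta_2\,(f_2,0).$$
C1 and C2 hold. The two eigenvalues are $1+3t(\omega-1)$, with share at least $3t$, and $1+u$, with share 0. The values of $a_m$ under the two laws thus differ by at least $3t$ when $1<\omega<1+\epsilon/(3t)$. The Kullback–Leibler divergence of the products is at most $n\epsilon^2/4$, and Pinsker's inequality completes this case.

**The case $p\ge2$.** We build two eigenvalue branches that cross on the order of $N(t)$ times.

*An oscillating rational function.* Put $h=N(t)-1$, $\beta=b_h$ and $k=\lfloor h/4\rfloor$. As $t\to0$, we have $k\to\infty$ and $\beta\to0$, while $k\beta$ stays bounded. For small $t$ we also have $t<\beta^h\le\beta^{4k}$. Set
$$\gamma=2t/k,\qquad\sigma_l=l\beta/k^2\quad(1\le l\le k),\qquad H(z)=\prod_{l=1}^k(1-\sigma_lz)^{-1},$$
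so that $\sum_l\sigma_l\le\beta$. With $T_k$ the Chebyshev polynomial, expand in partial fractions:
$$\Delta(z):=\gamma\,T_k(8z-5)H(z)=c_0+\sum_{l=1}^kc_l\frac{\sigma_lz}{1-\sigma_lz}.$$
The coefficients are
$$c_0=\gamma T_k(-5),\qquad c_l=\gamma\,T_k(8/\sigma_l-5)\prod_{j\ne l}\frac l{l-j}.$$
Since $|T_k(x)|\le(2|x|)^k$ for $|x|\ge1$, each has absolute value at most $\gamma(16k^2/\beta)^k$. Hence
$$\sum_{l=0}^k|c_l|\le4t(16k^2/\beta)^k\le4(16k^2\beta^3)^k\to0.$$
Choose $t_0$ so that, for $t\le t_0$, this sum, $\beta$ and $\gamma$ are at most $0.01$, and $k\ge6$. Then $1\le H\le2$ and $0\le H'/H\le1$ on $[0,1]$.

*The two laws.* Let $\epsilon=\min(\gamma/2,n^{-1/2})$, $J_1=\{l\ge1:c_l\ge0\}$ and $J_2=\{l\ge1:c_l<0\}$. For $u\in\{0,\epsilon\}$, define $G_u$ by
$$Y=\sum_{l=1}^k\sigma_l^{1/2}\zeta_lf_l,\qquad X_i=\sum_{l\in J_i}|c_l|^{1/2}\zeta_l+\nu_i^{1/2}e_i\quad(i=1,2),$$
with any further coordinates of $X$ equal to zero. Choose $\nu_1,\nu_2$ so that $\operatorname{Var}X_1=1+c_0+u$ and $\operatorname{Var}X_2=1$. Both are at least $0.99$.

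C1 holds because $\operatorname{Var}X_2=1$, and C2 holds because $k\le h$ and $\sigma_l\le b_h$. The laws differ only by $\epsilon$ in the conditional variance of $X_1$ given the other coordinates. The divergence of their products is therefore at most $n\epsilon^2/(4\cdot0.99^2)<0.26$, and the total variation distance is below $0.4$.

*Their shares.* Apart from the added leading components, $\mathcal K_\omega$ splits into two blocks, one for each $X_i$. Put
$$R_i(z)=\operatorname{Var}X_i+\sum_{l\in J_i}|c_l|\frac{\sigma_lz}{1-\sigma_lz},\qquad\text{so that}\quad R_1=R_2+\Delta+u.$$
Solving for the functional part shows that $1/z>\beta$ is an eigenvalue of block $i$ exactly when $\omega zR_i(z)=1$. Its share $a$ then satisfies
$$1/a=1+\omega z^2R_i'(z).\tag{12}$$
The function $zR_i(z)$ has derivative at least $0.99$ on $[0,1/\beta)$, so each block has at most one such eigenvalue. On $[0,1]$ we have $1\le R_2\le1.01$ and $0\le R_i',R_i''\le0.01$.

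Let
$$\Gamma=\{z\in[1/2,3/4]:-\epsilon<\Delta(z)<0\}.$$
For $z\in\Gamma$, consider the weight $\omega=1/\{zR_2(z)\}\in[1,2]$. Under $G_0$ we have $R_1(z)<R_2(z)$, so $\lambda_m(\omega)=1/z$ comes from block 2. Under $G_\epsilon$ we have $R_2(z)<R_1(z)<R_2(z)+\epsilon$, so $\lambda_m(\omega)=1/z'$ comes from block 1, with $0<z-z'<2\epsilon$. By (12), the corresponding shares satisfy
$$\left|\frac1{a^{(\epsilon)}}-\frac1{a^{(0)}}-\omega z^2\Delta'(z)\right|\le\epsilon.$$

On $\Gamma$ we have $|T_k(8z-5)|\le1/2$. The identity $(1-x^2)T_k'(x)^2=k^2\{1-T_k(x)^2\}$ then gives
$$|\Delta'(z)|\ge4\sqrt3\,\gamma k-\epsilon\ge6\gamma k.$$
Also $\omega z^2\ge0.49$, and both shares are at least $0.98$. Consequently $|a^{(\epsilon)}-a^{(0)}|\ge2\gamma k=4t$.

*The measure of these weights.* Write $8z-5=\cos\vartheta$ with $\pi/3\le\vartheta\le2\pi/3$. The set $\Gamma$ contains all points with $-\epsilon/(2\gamma)<\cos k\vartheta<0$. Each of $\lfloor k/6\rfloor$ complete periods contributes $\vartheta$-measure at least $\epsilon/(\gamma k)$. Since $|dz/d\vartheta|\ge1/10$ and $|d\omega/dz|\ge1$, the corresponding weights have measure at least a constant times
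$$\frac\epsilon\gamma=\frac12\min\left\{1,\frac k{t\sqrt n}\right\}.$$
Finally, $k\ge N(t)/5$, so this is at least $\rho_n(t)/10$. ∎

### A.5 | Proof of Theorem 5

If $f=F\circ a$, then $F$ is continuous on $[0,1]$, hence uniformly continuous. Theorem 3 shows that $F(\hat a_m)$ has the required property.

Conversely, let $f$ be estimable, and let $\xi,\xi'$ be twins as in Section 3.2. Choose $m-1$ orthonormal functional directions orthogonal to both. Let $\mathcal K^0$ equal three times the projection onto these directions, plus the projection onto $\operatorname{span}(\xi,\xi')$.

For a unit vector $\eta\in\operatorname{span}(\xi,\xi')$ and $n\ge3$, consider the centered Gaussian law with covariance
$$\mathcal K^0+n^{-1}\langle\eta,\cdot\rangle\eta.$$
It belongs to $\mathcal G^\circ$, and its $m$th PC is $\pm D_\omega\eta/\|D_\omega\eta\|$ for every $n$ and $\omega$.

For two choices $\eta,\eta'$, the divergence of the $n$-fold products is $O(1/n)$. Estimability and the two-point argument therefore force
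$$f(D_\omega\eta/\|D_\omega\eta\|)=f(D_\omega\eta'/\|D_\omega\eta'\|)$$
for almost every $\omega$. Letting $\omega\downarrow1$ gives $f(\eta)=f(\eta')$. Thus $f$ is constant on the unit circle spanned by any pair of twins.

Two unit vectors with the same vector part have a common twin, because $p\ge2$ and $\mathcal F$ is infinite-dimensional. Hence $f(\psi,\theta)$ depends only on $\theta$. Every vector of norm $\|\theta\|$ has the form $\theta\cos\vartheta+\theta'\sin\vartheta$ for some $\theta'\perp\theta$ of the same norm. It is therefore the vector part of a point on a circle of twins through $(\psi,\theta)$. So $f$ depends only on $\|\theta\|$. ∎
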